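\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Sharp Stability of Subspace Segmentation by Trace Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much the coefficients of Correlation Adaptive Subspace Segmentation (CASS) can change when the data change. CASS represents a point $y$ by the $n$ columns of a matrix $X$, with trace Lasso as the regularizer. It lies between Lasso, whose solution can jump under an arbitrarily small perturbation of $X$, and ridge regression, whose solution is Lipschitz. The trace Lasso solution is known to be unique and to have a qualitative grouping effect. But the objective is not even strictly convex, and these facts give no rate.

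In this work, we determine the worst-case modulus of continuity up to absolute constants. For normalized data with $\|X^TX\|\le\mu$ and parameter $\lambda$, let $K=\lambda^{-3}\min\{n,\mu^2/\lambda^2\}$. If $y$ moves by $\delta$ and $X$ moves by $\eps$, the coefficients move by at most a constant times $\min\{1/\lambda,\sqrt K\delta+\sqrt{K\eps}+K\eps\}$. This order is attained for all $\delta$ and $\eps$ whenever $8\le\mu\le n$ and $\lambda\le1/20$. So CASS is Lipschitz in $y$ and exactly $1/2$-H\"older in $X$. The reason is that the objective grows quadratically around its minimizer, with constant of order $1/K$, for \emph{every} data matrix. We also show that the grouping effect is linear, with best constant $4/(27\lambda^2)+O(1/\lambda)$.
\end{abstract}

\section{Introduction}

This paper is concerned with the stability of self-expressive subspace segmentation. Such methods write each data point as a combination of the other points, and pass the coefficients to spectral clustering \cite{SSC,LRR,LSR}. Correlation Adaptive Subspace Segmentation (CASS), proposed by Lu, Feng, Lin and Yan \cite{CASS}, obtains the coefficients of $y\in\mathbb R^d$ on $X=[x_1,\cdots,x_n]$ from
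\begin{equation}\label{noisy}
\min_w\ F(w)=\frac12\|y-Xw\|_2^2+\lambda\,\Omega(w),\qquad \Omega(w)=\|X\Diag(w)\|_*,
\end{equation}
where $\Omega$ is trace Lasso \cite{TL}. We denote the solution, which is unique, by $w(X,y)$. Trace Lasso is meant to select data without the erratic choices that Lasso makes among correlated points. It is natural to ask how well it achieves this on the worst data. Note that noise in $X$ changes both the loss and the regularizer. The quantity to be found is the following one.

\begin{definition}
(Modulus of CASS) Let $1\le\mu\le n$. An instance is a pair $(X,y)$ in any dimension $d$, where $X\in\mathbb R^{d\times n}$ has unit columns, $\|X^TX\|\le\mu$, and $\|y\|_2\le1$. For fixed $n$, $\mu$ and $\lambda$, the modulus of CASS is
\[
\omega(\delta,\eps)=\sup\|w(X,y)-w(X',y')\|_2,
\]
where the supremum is over pairs of instances with $\|y-y'\|_2\le\delta$ and $\|X-X'\|_F\le\eps$.
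\end{definition}

The number $\|X^TX\|$ measures the correlation of the data. It is $1$ for orthogonal points and $n$ for identical points. The choice $\mu=n$ puts no restriction on $X$.

\subsection{Summary of notations}

We write $e_i$ for the standard basis vectors, $\Diag(v)$ for the diagonal matrix with diagonal $v$, and $|v|$ for the entrywise absolute value of a vector. For a matrix $A$, $A_j$ is the $j$-th column, and $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the spectral, Frobenius and nuclear norms. The commutator is $[A,B]=AB-BA$.

The norm $\Omega(w)$ depends only on $|w|$. Its dual norm is denoted by $\Omega^*$. We use the inequalities \cite{TL}
\begin{equation}\label{norms}
\max\{\|w\|_2,\ \|w\|_1/\sqrt\mu\}\le\Omega(w)\le\|w\|_1,\qquad \|\xi\|_\infty\le\Omega^*(\xi)\le\|\xi\|_2 .
\end{equation}
If $\lambda>\sqrt\mu$, then $\Omega^*(X^Ty)<\lambda$ and the solution is zero. So we assume $0<\lambda\le\sqrt\mu$ throughout, and define
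\begin{equation}\label{K}
N=\min\{n,\mu^2/\lambda^2\},\qquad K=N/\lambda^3,\qquad L=250^2K .
\end{equation}
Since $N\ge\mu\ge\lambda$, we have $K\ge\lambda^{-2}$. The numerical constants that multiply $K$ are not optimized.

\subsection{Related work}

Sparse Subspace Clustering (SSC) \cite{SSC} uses $\|w\|_1$ in place of $\Omega(w)$. Its modulus does not tend to zero. Indeed, let $x\ne y$ be unit vectors which are arbitrarily close, and let $\lambda<1$. The solutions for the dictionaries $[y,x]$ and $[x,y]$ are $(1-\lambda,0)$ and $(0,1-\lambda)$. Least Squares Regression (LSR) \cite{LSR} and the elastic net \cite{EN} contain the term $\|w\|_2^2$. It makes them strongly convex, and thus gives Lipschitz solutions and a linear bound on $|w_i-w_j|$ in terms of $\|x_i-x_j\|_2$.

Trace Lasso has no such term. For $X=[x,x]$, the function $F$ is affine on the ray $\{(t,-t):t>0\}$. Grave, Obozinski and Bach \cite{TL} prove that its minimizer is nevertheless unique, and describe this as a first step towards stability. Lu et al.\ \cite[Theorem 3]{CASS} show that $w_i\to w_j$ when $x_i\to x_j$, and suggest that this effect may be weaker than that of LSR. General conditions for the same limit statement are given in \cite{SMR}. These are the closest results that we know, and none of them has a rate.

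The stability of regularized least squares is also studied in variational analysis. Local Lipschitz continuity is known under conditions at the given solution, for Lasso \cite{BBH} and for regularizers with $C^2$-cone reducible conjugates \cite{CHNS}. In the latter class, a locally unique solution is automatically Lipschitz in both $X$ and $y$. Isolated calmness for regularizers composed with a linear map is treated in \cite{NP}. These results concern a neighborhood of one instance, and their regularizers do not move with $X$. For the nuclear norm, Zhou and So \cite{ZS} prove an error bound under a strict complementarity condition, and show that it can fail without the condition. Our bounds need no such condition, no sparsity of the solution, and no lower bound on singular values of $X$.

Several of our tools are known. The smoothing of $\Omega$ is the one in the algorithm of \cite{TL}, and second-order expansions of the nuclear norm appear in \cite{Bach,TL}. The inequality in Lemma \ref{hess} is a form of the comparison between skew information and quantum Fisher information \cite{Luo}. The passage from linear perturbations to quadratic growth follows the idea of tilt stability \cite{PR,DL}, and the passage from growth to a square-root perturbation bound is standard \cite{BS}. The main new ingredients are the curvature estimate in Lemma \ref{key} and the matching examples.

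\subsection{Contributions}

Our results are the following.
\begin{itemize}
\item We prove that the CASS objective has quadratic growth, with constant of order $1/K$, for every instance (Theorem \ref{growth}). A similar bound holds for clean data (Theorem \ref{clean}).
\item We determine $\omega(\delta,\eps)$ up to absolute constants, jointly in $n$, $\mu$, $\lambda$, $\delta$ and $\eps$ (Theorem \ref{main}). For unrestricted data, the best Lipschitz constant in $y$ is of order $\sqrt n\,\lambda^{-3/2}$, and the best H\"older exponent in $X$ is $1/2$.
\item We prove a linear grouping effect which does not depend on $n$, $d$ or $\mu$, and find its best constant to leading order (Theorem \ref{group}).
\end{itemize}

\section{Stability of Subspace Segmentation by Trace Lasso}

The main result is as follows.

\begin{theo}\label{main}
Let $\omega_0(\delta,\eps)=\min\{1/\lambda,\ \sqrt K\delta+\sqrt{K\eps}+K\eps\}$. There are absolute constants $c,C>0$ such that, for all $\delta,\eps\ge0$:
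\begin{enumerate}
\item[(1)] $\omega(\delta,\eps)\le C\,\omega_0(\delta,\eps)$;
\item[(2)] $\omega(\delta,\eps)\ge c\,\omega_0(\delta,\eps)$, provided that $8\le\mu\le n$ and $\lambda\le1/20$.
\end{enumerate}
\end{theo}

Part (1) is proved in Section \ref{secnoisy}, and part (2) in Section \ref{secex}. We first record two consequences of optimality. Let $w$ minimize $F$, and let $r=y-Xw$. Then $X^Tr/\lambda\in\partial\Omega(w)$. Hence $\lambda\Omega(w)=r^TXw=r^Ty-\|r\|_2^2$, which gives
\begin{equation}\label{size}
\|r\|_2\le1,\qquad \|w\|_2\le\Omega(w)\le\frac{\|r\|_2(1-\|r\|_2)}{\lambda}\le\frac1{4\lambda}.
\end{equation}
The subgradient inequality also gives
\begin{equation}\label{fit}
F(v)-F(w)\ge\tfrac12\|X(v-w)\|_2^2\quad\text{for all }v.
\end{equation}
The difficulty is to control $v-w$ when $X(v-w)$ is small.

\subsection{The curvature of trace Lasso}

For $\eta>0$ and $w\in\mathbb R^n$, define
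\[
M=[X\Diag(w),\ \eta I_d],\qquad S=(MM^T)^{1/2},\qquad P=(M^TM)^{1/2},\qquad A=P^{1/2},
\]
and $\Omega_\eta(w)=\|M\|_*=\tr S=\|A\|_F^2$. Since $S$ is positive definite, $\Omega_\eta$ is smooth. It is convex and satisfies $\Omega\le\Omega_\eta\le\Omega+d\eta$. By the triangle inequality, $\Omega^*(\nabla\Omega_\eta(w))\le1$. The matrix $Z=S^{-1}M$ satisfies $ZZ^T=I$, $M=ZP$ and $S=ZPZ^T$.

\begin{lem}\label{hess}
Suppose that $w$ has no zero entry. For $h\in\mathbb R^n$, let $q=(h_1/w_1,\cdots,h_n/w_n,0,\cdots,0)^T\in\mathbb R^{n+d}$ and $Q=\Diag(q)$. Then
\[
h^T\nabla\Omega_\eta(w)=\tr(PQ),\qquad
h^T\nabla^2\Omega_\eta(w)h\ge\frac12\|[A,Q]\|_F^2=\frac12\sum_{i,j}A_{ij}^2(q_i-q_j)^2 .
\]
\end{lem}

\pf Along the line $w+th$ we have $S(t)^2=M(I+tQ)^2M^T$. Differentiating at $t=0$,
\[
S\dot S+\dot SS=2MQM^T,\qquad S\ddot S+\ddot SS+2\dot S^2=2MQ^2M^T .
\]
Multiply by $S^{-1}$ and take traces. Since $M^TS^{-1}M=P$, we get $\tr\dot S=\tr(PQ)$ and $\tr\ddot S=\tr(PQ^2)-\tr(S^{-1}\dot S^2)$.

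Let $M=\sum_{a\le d}\sigma_au_av_a^T$ be a singular value decomposition. Extend the $v_a$ to an orthonormal basis, put $\sigma_a=0$ for $a>d$, and let $\hat Q_{ab}=v_a^TQv_b$. The first equation gives $u_a^T\dot Su_b=2\sigma_a\sigma_b\hat Q_{ab}/(\sigma_a+\sigma_b)$. Summing over the pairs with $\sigma_a+\sigma_b>0$,
\[
\tr\ddot S=\sum_{a,b}\Big(\frac{\sigma_a+\sigma_b}2-\frac{2\sigma_a\sigma_b}{\sigma_a+\sigma_b}\Big)\hat Q_{ab}^2
=\frac12\sum_{a,b}\frac{(\sigma_a-\sigma_b)^2}{\sigma_a+\sigma_b}\hat Q_{ab}^2
\ge\frac12\sum_{a,b}(\sqrt{\sigma_a}-\sqrt{\sigma_b})^2\hat Q_{ab}^2 .
\]
The last sum equals $\|[A,Q]\|_F^2$. \done

So the Hessian dominates a graph Laplacian acting on the relative changes $h_i/w_i$. This graph may be disconnected, and we will not bound its spectral gap. We use instead that a vector $q$ of small Laplacian energy has weakly connected positive and negative parts. Therefore $q$ can be replaced by $|q|$ at little cost.

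\begin{lem}\label{sign}
Let $G$ be a symmetric matrix, $q$ a vector, and $Q=\Diag(q)$. Let $q'$ be obtained from $q$ by setting to zero the entries in a set $J$ of size $k$. Then
\[
\|G|q|\|_2\le\|Gq\|_2+\sqrt{2k}\,\|[G,Q]\|_F+\|Gq'\|_2+\|G|q'|\|_2 .
\]
\end{lem}

\pf Choose $s_i\in\{1,-1\}$ with $s_iq_i=|q_i|$, and let $T_{ij}=G_{ij}(|q_j|-s_iq_j)$. Then
\[
G|q|-\Diag(s)Gq=\sum_{j\in J}T_j+G|q'|-\Diag(s)Gq' .
\]
If $s_i=s_j$, then $T_{ij}=0$. Otherwise $T_{ij}=2G_{ij}|q_j|$ and $q_iq_j\le0$. By the symmetry of $G$,
\[
\|T\|_F^2=2\sum_{s_i\ne s_j}G_{ij}^2(q_i^2+q_j^2)\le2\sum_{i,j}G_{ij}^2(q_i-q_j)^2=2\|[G,Q]\|_F^2 .
\]
It remains to use $\|\sum_{j\in J}T_j\|_2\le\sqrt k\,\|T\|_F$. \done

The next lemma is the key estimate. It says that, wherever the gradient of the regularizer is close to a vector $X^T\nu$ with $\nu$ of moderate size, every direction is seen by the loss or by the Hessian of the regularizer.

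\begin{lem}\label{key}
Let $w,h\in\mathbb R^n$, $\nu\in\mathbb R^d$ and $\xi=\nabla\Omega_\eta(w)-X^T\nu$. For an integer $1\le k\le n$, let $\theta_k=\mu/\sqrt k$ if $k<n$, and $\theta_n=0$. Then
\[
\big(1-\Omega^*(\xi)-2\theta_k\|\nu\|_2\big)\,\Omega(h)\le
2\|\nu\|_2\|Xh\|_2+\Big(\sqrt{2\tr S}+4\sqrt{k\,\nu^TS\nu}\Big)\sqrt{h^T\nabla^2\Omega_\eta(w)h}.
\]
\end{lem}

\pf Both sides are continuous in $w$, so we may assume that $w$ has no zero entry. Take $q$ and $Q$ from Lemma \ref{hess}. Let $\gamma=\|[A,Q]\|_F$, $\bar Q=\Diag(|q|)$, and $g_i=w_i|q_i|$ for $i\le n$. Then $|g|=|h|$, and $\|[A,\bar Q]\|_F\le\gamma$ because $||q_i|-|q_j||\le|q_i-q_j|$.

We have $\Omega(h)=\Omega(g)=\|M\bar Q\|_*\le\|P\bar Q\|_*$ and $P\bar Q=A\bar QA+A[A,\bar Q]$. The matrix $A\bar QA$ is positive semidefinite. So its nuclear norm is $\tr(P\bar Q)$, which equals $g^T\nabla\Omega_\eta(w)$ by Lemma \ref{hess}. Also $\|A[A,\bar Q]\|_*\le\|A\|_F\gamma$. Thus
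\begin{equation}\label{step1}
\Omega(h)\le\nu^TXg+\Omega^*(\xi)\,\Omega(h)+\sqrt{\tr S}\,\gamma .
\end{equation}

Next we bound $\nu^TXg$. We may assume $\nu\ne0$. Let $a=Z^T\nu$, so that $\|a\|_2=\|\nu\|_2$ and $\|Aa\|_2^2=\nu^TS\nu$. Define
\[
\tau=\frac{\|Aa\|_2}{\|a\|_2},\qquad \psi(x)=\frac{\tau x^2}{\tau+x},\qquad G=\psi(A).
\]
Then $P=(I+A/\tau)G$, and hence
\begin{equation}\label{step2}
\nu^TXg=\nu^TM|q|=a^TP|q|\le\|(I+A/\tau)a\|_2\,\|G|q|\|_2\le2\|\nu\|_2\,\|G|q|\|_2 .
\end{equation}
On $[0,\infty)$ we have $0\le\psi(x)\le x^2$ and $0\le\psi'(x)\le\tau$. The first property gives $\|Gv\|_2\le\|Pv\|_2=\|Mv\|_2$ for all $v$. In particular $\|Gq\|_2\le\|Xh\|_2$. The second property gives $\|[G,Q]\|_F\le\tau\gamma$, by comparing entries in an eigenbasis of $A$.

Apply Lemma \ref{sign}, where $J$ indexes $k$ largest entries of $|h|$. Let $h'$ be $h$ with these entries set to zero. Then $\|Gq'\|_2$ and $\|G|q'|\|_2$ are both at most $\sqrt\mu\,\|h'\|_2$. If $k=n$, then $h'=0$. Otherwise, by (\ref{norms}),
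\[
\|h'\|_2^2\le\|h'\|_\infty\|h'\|_1\le\frac{\|h-h'\|_1\|h'\|_1}{k}\le\frac{\|h\|_1^2}{4k}\le\frac{\mu\,\Omega(h)^2}{4k}.
\]
In both cases $\|G|q|\|_2\le\|Xh\|_2+\sqrt{2k}\,\tau\gamma+\theta_k\Omega(h)$. Insert this in (\ref{step2}) and then in (\ref{step1}). The result follows from $\tau\|\nu\|_2=\sqrt{\nu^TS\nu}$ and $\gamma^2\le2h^T\nabla^2\Omega_\eta(w)h$. \done

The purpose of $\psi$ is to obtain $\nu^TS\nu$ rather than $\|S\|\|\nu\|_2^2$ in the bound. This gain leads to the sharp power of $\lambda$ in $K$.

\subsection{Stability with noisy data}\label{secnoisy}

\begin{theo}\label{growth}
For every instance, $F$ has a unique minimizer $w$, and for all $v\in\mathbb R^n$,
\begin{equation}\label{qg}
F(v)-F(w)\ge\min\Big\{\frac{\Omega(v-w)^2}{2L},\ \frac{\lambda\,\Omega(v-w)}4\Big\}.
\end{equation}
\end{theo}

\pf Let $F_\eta$ be $F$ with $\Omega$ replaced by $\Omega_\eta$, where $\eta\le0.1$ and $\lambda d\eta\le0.1$. We first show that
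\begin{equation}\label{pd}
\Omega^*(\nabla F_\eta(w))\le\lambda/2\quad\Longrightarrow\quad h^T\nabla^2F_\eta(w)h\ge\Omega(h)^2/L\ \text{ for all }h .
\end{equation}
At such a point $w$, take $\nu=(y-Xw)/\lambda$ in Lemma \ref{key}. Then $\xi=\nabla F_\eta(w)/\lambda$ and $\Omega^*(\xi)\le1/2$. By convexity, $F_\eta(w)-\lambda\xi^Tw\le F_\eta(0)\le0.6$. Since $\xi^Tw\le\Omega(w)/2\le\tr S/2$, we get $\lambda^2\|\nu\|_2^2+\lambda\tr S\le1.2$. Hence $\|\nu\|_2\le1.1/\lambda$ and $\|w\|_2\le\tr S\le1.2/\lambda$. Moreover $\|X^T\nu\|_\infty\le\Omega^*(X^T\nu)\le3/2$, so
\[
\|S\nu\|_2=\|M^T\nu\|_2\le\tfrac32\|w\|_2+\eta\|\nu\|_2\le2/\lambda,\qquad \nu^TS\nu\le2.2/\lambda^2 .
\]
Choose $k=\min\{n,\lceil64\mu^2/\lambda^2\rceil\}$. Then $k\le65N$ and $\theta_k\le\lambda/8$, so the factor on the left of Lemma \ref{key} is at least $1/5$. Using $\lambda^{-2}\le K$ and the Cauchy--Schwarz inequality,
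\[
\frac{\Omega(h)}5\le\sqrt K\Big(2.2\,\|Xh\|_2+(\sqrt{2.4}+4\sqrt{143})\sqrt{\lambda\,h^T\nabla^2\Omega_\eta(w)h}\Big)\le50\sqrt{K\,h^T\nabla^2F_\eta(w)h}.
\]
This proves (\ref{pd}).

Now let $\Omega^*(\zeta)<\lambda/2$. The convex function $F_\eta(w)-\zeta^Tw$ is coercive, so it has a minimizer $w_\eta(\zeta)$. By (\ref{pd}), the Hessian $H$ at this point is positive definite. So the minimizer is unique, and it is smooth in $\zeta$ by the inverse function theorem. The convex conjugate $F_\eta^*$ thus has gradient $w_\eta(\zeta)$ and Hessian $H^{-1}$ at $\zeta$. For any $u$,
\[
u^TH^{-1}u=\max_h\,(2u^Th-h^THh)\le L\,\Omega^*(u)^2 .
\]
Write $w_\eta=w_\eta(0)$. Taylor's formula gives $F_\eta^*(\zeta)\le-F_\eta(w_\eta)+\zeta^Tw_\eta+\frac L2\Omega^*(\zeta)^2$. Since $F_\eta(v)\ge\zeta^Tv-F_\eta^*(\zeta)$,
\[
F_\eta(v)-F_\eta(w_\eta)\ge\zeta^T(v-w_\eta)-\tfrac L2\,\Omega^*(\zeta)^2 .
\]
The points $w_\eta$ are bounded, and $F_\eta\to F$ uniformly as $\eta\to0$. So a subsequence converges to a minimizer $w$ of $F$. Passing to the limit and maximizing over the direction of $\zeta$,
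\[
F(v)-F(w)\ge s\,\Omega(v-w)-Ls^2/2\qquad\text{for }0\le s\le\lambda/2 .
\]
The choice $s=\min\{\Omega(v-w)/L,\lambda/2\}$ gives (\ref{qg}), which also implies uniqueness. \done

Theorem \ref{growth} turns the objective error of any solver into an error bound for the coefficients. For example, the minimizer of $F_\eta$ has objective error at most $\lambda d\eta$. So it is within $\max\{\sqrt{2L\lambda d\eta},4d\eta\}$ of the exact solution. We now perturb the data.

\begin{theo}\label{upper}
Let $w=w(X,y)$ and $w'=w(X',y')$ for two instances.
\begin{enumerate}
\item[(1)] If $X'=X$, then $\|w'-w\|_2\le\Omega(w'-w)\le\sqrt L\,\|y'-y\|_2$.
\item[(2)] If $y'=y$ and $\|X'-X\|_F\le\eps$, then $\|w'-w\|_2\le\sqrt{L\eps}+3L\eps$.
\end{enumerate}
\end{theo}

\pf Let $F'$ be the second objective, $h=w'-w$, and $\Gamma=F(w')-F(w)+F'(w)-F'(w')$. By (\ref{size}), $\|h\|_2\le1/(2\lambda)\le L\lambda/2$. In case (1), the same holds for $\Omega(h)$. The right side of (\ref{qg}) is increasing in $\Omega(v-w)$, and it equals its first term up to $L\lambda/2$. So Theorem \ref{growth}, applied to both instances, gives $\|h\|_2^2\le L\Gamma$, and $\Omega(h)^2\le L\Gamma$ in case (1).

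(1) Expanding the squares gives $\Gamma=(y'-y)^TXh$, while (\ref{fit}) gives $\|Xh\|_2^2\le\Gamma$. Thus $\Gamma\le\|y'-y\|_2^2$.

(2) Let $\Delta=X'-X$ and $r=y-Xw$. At any $v$, the two regularizers differ by at most $\|\Delta\Diag(v)\|_*\le\eps\|v\|_2$. By (\ref{size}), they contribute at most $\eps/2$ to $\Gamma$. The two losses contribute
\[
r^T\Delta h-(Xh)^T\Delta w'-\tfrac12\|\Delta w'\|_2^2+\tfrac12\|\Delta w\|_2^2
\le\eps\|h\|_2+\tfrac14\|Xh\|_2^2+\frac{\eps^2}{16\lambda^2}.
\]
By (\ref{fit}), $\frac14\|Xh\|_2^2\le\Gamma/2$. Hence $\Gamma\le\eps+2\eps\|h\|_2+L\eps^2$, and $\|h\|_2^2\le2L\eps\|h\|_2+L\eps+L^2\eps^2$. It follows that $\|h\|_2\le2L\eps+\sqrt{L\eps+L^2\eps^2}\le\sqrt{L\eps}+3L\eps$. \done

Passing through the instance $(X,y')$ and using (\ref{size}), we obtain
\[
\omega(\delta,\eps)\le\min\big\{1/(2\lambda),\ \sqrt L\delta+\sqrt{L\eps}+3L\eps\big\}.
\]
This proves Theorem \ref{main}(1). The segmentation algorithm of \cite{CASS} solves (\ref{noisy}) for each point, with the other points as the dictionary, and symmetrizes the absolute coefficients. So a perturbation of size $\eps$ of a normalized data set changes every entry of its affinity matrix by at most $\omega(\eps,\eps)$.

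\subsection{Stability with clean data}

For clean data, CASS solves
\begin{equation}\label{cleanp}
\min_w\ \Omega(w)\quad\text{s.t.}\quad y=Xw .
\end{equation}
The corresponding solution of LSR satisfies $\|v\|_2^2=\|w\|_2^2+\|v-w\|_2^2$ for every feasible $v$. Trace Lasso has a counterpart of this identity.

\begin{theo}\label{clean}
Let $X$ have unit columns, and let $y$ be a unit vector in its range. Let $r_0$ be the inradius of the convex hull of $\pm x_1,\cdots,\pm x_n$ within this range. Then problem (\ref{cleanp}) has a unique solution $w$, and every feasible $v$ satisfies
\[
\Omega(v)-\Omega(w)\ge\min\Big\{\frac{r_0^2\,\Omega(v-w)^2}{10^6\,n},\ \frac{\Omega(v-w)}4\Big\}.
\]
\end{theo}

\pf Let $w$ be a solution. There is a multiplier $\nu$ in the range of $X$ with $X^T\nu\in\partial\Omega(w)$. Since $w\ne0$, we have $\Omega^*(X^T\nu)=1$. By (\ref{norms}), $r_0\|\nu\|_2\le\|X^T\nu\|_\infty\le1\le\sqrt n\|\nu\|_2$. Take $\mu=n$, $\lambda=1/(2\|\nu\|_2)\le\sqrt n$, and $\tilde y=y/2+\lambda\nu$. Then $(X,\tilde y)$ is an instance, and $w/2$ minimizes its objective $F$. For feasible $v$ we have $F(v/2)-F(w/2)=\frac\lambda2(\Omega(v)-\Omega(w))$. Apply Theorem \ref{growth} and use $4L\lambda\le10^6n\|\nu\|_2^2\le10^6n/r_0^2$. \done

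\subsection{The grouping effect}

Exchanging two nearby columns is a small perturbation of $X$. So Theorem \ref{upper} already gives a grouping effect, with a square-root rate which depends on $K$. The true rate is better.

\begin{theo}\label{group}
Let $w=w(X,y)$ and $\nu=(y-Xw)/\lambda$. For all $i,j$,
\begin{equation}\label{gr}
|w_i-w_j|\le\|w\|_2\Big(|\nu^T(x_i-x_j)|+\sqrt2\,\|x_i-x_j\|_2\Big)\le\Big(\frac4{27\lambda^2}+\frac{\sqrt2}{4\lambda}\Big)\|x_i-x_j\|_2 .
\end{equation}
For each $\lambda\le1/2$, there is an instance with $d=n=2$ for which
\[
\frac{|w_1-w_2|}{\|x_1-x_2\|_2}=\frac4{27\lambda^2}-\frac{2\sqrt2}{9\lambda}+\frac13 .
\]
\end{theo}

\pf Let $c=X^T\nu$. Since $c\in\partial\Omega(w)$, there is a subgradient $Z=[z_1,\cdots,z_n]$ of the nuclear norm at $X\Diag(w)$ with $z_i^Tx_i=c_i$ for all $i$. By the description of these subgradients \cite{Watson}, $\|Z\|\le1$, and $P=Z^TX\Diag(w)$ is the positive semidefinite square root of $\Diag(w)X^TX\Diag(w)$.

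We may assume $i\ne j$, $|w_i|\ge|w_j|$ and $w_i\ne0$. The identity $P_{ij}=P_{ji}$ reads $w_jz_i^Tx_j=w_iz_j^Tx_i$. It can be rearranged as
\[
c_i(w_i-w_j)=w_i\nu^T(x_i-x_j)-(w_iz_j+w_jz_i)^T(x_i-x_j).
\]
Here $\|w_iz_j+w_jz_i\|_2\le\sqrt2|w_i|$. Also $w_i^2=(P^2)_{ii}\le\|P\|P_{ii}\le\|w\|_2\,c_iw_i$, so $|w_i|\le\|w\|_2|c_i|$. This gives the first inequality in (\ref{gr}). The second follows from (\ref{size}), since $\rho^2(1-\rho)\le4/27$ for $\rho=\lambda\|\nu\|_2\in[0,1]$.

For the example, take $x_{1,2}=(\cos\alpha,\pm\sin\alpha)^T$ and $y=e_2$, where $\alpha$ is acute and $\cot\alpha=\frac{2\sqrt2}{3\lambda}-1$. Since $F(w_1,w_2)=F(-w_2,-w_1)$, the solution has the form $(u,-u)$. We have
\[
F(u,-u)=\tfrac12(1-2u\sin\alpha)^2+\sqrt2\lambda(\cos\alpha+\sin\alpha)|u|,
\]
which is minimized at $u=1/(6\sin\alpha)$. The ratio is $u/\sin\alpha=(1+\cot^2\alpha)/6$, as stated. \done

For a comparison on the same scale, write LSR with the regularizer $\lambda\|w\|_2$. This only reparametrizes the nonzero solutions of ridge regression. Its solution satisfies $|w_i-w_j|=\|w\|_2|\nu^T(x_i-x_j)|$ exactly. Thus CASS obeys the same formula as an upper bound, up to a term whose worst case is of lower order as $\lambda\to0$.

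\section{Worst-Case Examples}\label{secex}

In this section, we prove Theorem \ref{main}(2) by explicit examples. They consist of a small group and a large group of points, which explain $y$ at exactly the same cost. Weight can be moved from the first group to the second with curvature only of order $1/K$.

\subsection{Data sets and settings}

Let $8\le\mu\le n$ and $\lambda\le1/20$. Define
\[
m=\lfloor\mu/8\rfloor,\qquad k=\min\{\lfloor n/(8m)\rfloor,\lfloor\mu/(12\lambda^2)\rfloor\},\qquad p=mk,\qquad\kappa=\lambda^3/p .
\]
Each floor is taken of a number which is at least one, so it loses at most a factor of two. Hence $1/\kappa\ge K/384$. Also $4+4p\le8p\le n$. Given $\delta,\eps\ge0$, let
\[
\delta_0=\min\Big\{\delta,\frac{\sqrt\kappa}\lambda\Big\},\quad
\eps_0=\min\Big\{\frac\eps3,\frac\kappa\lambda\Big\},\quad
g=\sqrt\kappa,\quad t=\frac{\sqrt{\kappa\eps_0}}\lambda,\quad
b=\lambda\,\frac{1+t+g/\sqrt p}{1+\lambda}.
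\]
For $s\in\{0,\eps_0\}$, put $a=\lambda-s$. We have $\delta_0\le\sqrt\lambda$, $\eps_0\le\lambda^2$ and $t\le g/\sqrt p=\lambda^{3/2}/p$. Therefore
\begin{equation}\label{ab}
0.95\lambda\le a\le\lambda,\qquad 0.95\lambda\le b\le\lambda .
\end{equation}
Let $f=be_1+ge_2$. The matrix $\tilde X_s$ has the following columns, with all choices of signs:
\begin{itemize}
\item the small group: the $4$ vectors $ae_1\pm se_3\pm e_4$;
\item the large group: $m$ copies of each of the $4k$ vectors $f/\sqrt m\pm t\sqrt k\,e_3\pm e_{4+l}$, $l=1,\cdots,k$;
\item $n-4-4p$ further standard basis vectors, orthogonal to $e_1,\cdots,e_{4+k}$.
\end{itemize}
All columns have length at least one. Let $X_s$ be obtained by normalizing them. The two data sets are
\[
(X,y)=\big(X_0,\ \tfrac45e_1\big),\qquad (X',y')=\big(X_{\eps_0},\ \tfrac45e_1+\delta_0e_2\big).
\]

\textbf{Admissibility.} Clearly $\|y\|_2,\|y'\|_2\le1$ and $\|y-y'\|_2\le\delta$. Normalization is here the projection onto the unit ball, which is nonexpansive. So $\|X-X'\|_F\le2\sqrt2\,\eps_0\le\eps$. The matrix $\tilde X_s\tilde X_s^T$ is block diagonal. Its block on $e_1,e_2$ is $4a^2e_1e_1^T+4kff^T$, with norm at most $12k\lambda^2\le\mu$. Its other blocks are the scalars $4(s^2+mk^2t^2)\le1$, $4$, $4m$ and $1$. Thus $\|X_s\|^2\le\|\tilde X_s\|^2\le\mu$, and both pairs are instances.

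\textbf{Reduction to two variables.} Consider the sign changes of $e_3,\cdots,e_{4+k}$, the permutations of $e_5,\cdots,e_{4+k}$, and the exchanges of equal columns. They preserve the objective and act transitively on each group. By uniqueness, the solution is constant on each group. It is zero on the remaining columns, since these are orthogonal to all the other data.

Both terms of (\ref{noisy}) depend only on the vectors $w_jx_j$, so we may work with $\tilde X_s$. Write the coefficients on $\tilde X_s$ as $u/2$ in the small group and $v/(2k\sqrt m)$ in the large group. Then $\sum_jw_jx_j=2au\,e_1+2vf$, and
\[
\sum_jw_j^2x_jx_j^T=a^2u^2e_1e_1^T+\frac{v^2}pff^T+(s^2u^2+t^2v^2)e_3e_3^T+u^2e_4e_4^T+\frac{v^2}{k^2}\sum_{l=1}^ke_{4+l}e_{4+l}^T .
\]
A positive semidefinite $2\times2$ matrix $B$ satisfies $(\tr B^{1/2})^2=\tr B+2\sqrt{\det B}$. So trace Lasso equals
\[
\Psi(u,v)=|u|+|v|+T+R,\qquad T=\sqrt{s^2u^2+t^2v^2},\qquad R=\sqrt{\Big(a|u|+\frac{g|v|}{\sqrt p}\Big)^2+\frac{b^2v^2}p}.
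\]
With $y_2\in\{0,\delta_0\}$ denoting the second entry of the represented point, $(u,v)$ minimizes
\[
\Phi(u,v)=\tfrac12\big(\tfrac45-2au-2bv\big)^2+\tfrac12(y_2-2gv)^2+\lambda\Psi(u,v).
\]

\subsection{Results on the two data sets}

\noindent\emph{Proof of Theorem \ref{main}(2).} For the first data set, $s=y_2=0$ and $a=\lambda$. By the choice of $b$,
\[
\lambda\Psi(u,v)\ge\lambda(1+\lambda)u+\lambda(1+t+g/\sqrt p)v=(1+\lambda)x,\qquad x=\lambda u+bv .
\]
So $\Phi\ge\frac12(\frac45-2x)^2+(1+\lambda)x$, with equality when $u\ge0$ and $v=0$. Minimizing over $x$, we see that the solution is $(u_0,0)$, where
\[
u_0=\chi(\lambda)\ge\frac1{8\lambda},\qquad \chi(a)=\frac2{5a}-\frac{\lambda(1+a)}{4a^2}.
\]
Differentiation shows that $\chi$ is increasing on $(0,\lambda]$.

From now on, let $s=\eps_0$, $a=\lambda-\eps_0$, and let $(u,v)$ be the solution for the second data set. The lengths $\ell$ and $\ell'$ of the vectors of the small group in $\tilde X_0$ and $\tilde X_{\eps_0}$ satisfy $\ell\ge\ell'\ge1$. Looking only at this group, the two solutions $w$ and $w'$ satisfy
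\begin{equation}\label{diff}
\|w-w'\|_2\ge|\ell u_0-\ell'u|\ge u_0-\max\{u,0\}.
\end{equation}
If $u\le1/(16\lambda)$, this is at least $1/(16\lambda)\ge\omega_0/16$, and we are done. So assume $u>1/(16\lambda)$.

Let $r_1=\frac45-2au-2bv$. Optimality in $u$ gives $2ar_1=\lambda\Psi_u$, where subscripts on $\Phi$, $\Psi$, $T$ and $R$ denote partial derivatives. As $\Psi_u\ge1$, we have $r_1\ge1/2$. If $v<0$, then
\[
\Phi_v=-2br_1-2g(\delta_0-2gv)+\lambda\Psi_v
\]
would be negative. Hence $v\ge0$. Now $r_1\ge1/2$ and (\ref{ab}) give $u+v\le1/(6\lambda)$. So the ratio $z=v/u$ satisfies
\begin{equation}\label{z}
0\le z\le\min\{2,\,16\lambda v\}.
\end{equation}
The right derivative $\Phi_v$ is nonnegative, which means
\begin{equation}\label{opt}
\lambda\Psi_v\ge\frac ba\lambda\Psi_u+2\sqrt\kappa\,\delta_0-4\kappa v .
\end{equation}

We estimate the two derivatives. Define $\phi\in[0,\pi/2)$ by $\sin\phi=bv/(\sqrt pR)$. Then $\sin\phi\le bz/(a\sqrt p)$, $R_u=a\cos\phi\ge a(1-\sin^2\phi)$, and $R_v=(g\cos\phi+b\sin\phi)/\sqrt p$. Also $T_u\ge0$ and $T_v\le\kappa z/\lambda^2$. Indeed, $T_v\le t^2z/s$ if $\eps_0>0$, and $T$ vanishes identically if $\eps_0=0$. Thus
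\begin{equation}\label{der}
\Psi_u\ge1+a-\frac{b^2z^2}{ap},\qquad \Psi_v\le1+\frac g{\sqrt p}+\frac{b^2z}{ap}+\frac{\kappa z}{\lambda^2}.
\end{equation}
By the choice of $b$, we have $\frac ba(1+a)=1+t+g/\sqrt p+b\eps_0/(a\lambda)$. Insert this and (\ref{der}) in (\ref{opt}), and use (\ref{ab}) and (\ref{z}):
\begin{equation}\label{vlarge}
2\sqrt\kappa\,\delta_0+\sqrt{\kappa\eps_0}+0.95\,\eps_0
\le\frac{\lambda b^2z}{ap}\Big(1+\frac{bz}a\Big)+\frac{\kappa z}\lambda+4\kappa v
\le4.6\,\frac{\kappa z}\lambda+4\kappa v\le80\kappa v .
\end{equation}
So the large group gains weight. The small group loses a comparable amount. Indeed, $2ar_1=\lambda\Psi_u$ and (\ref{der}) give
\[
u=\frac2{5a}-\frac{\lambda\Psi_u}{4a^2}-\frac bav\le\chi(a)+0.3z^2-0.95v\le u_0-0.4v,
\]
where we used $z^2\le32\lambda v\le1.6v$. Together with (\ref{diff}) and (\ref{vlarge}), this yields
\[
\|w-w'\|_2\ge0.4v\ge\frac1{250}\Big(\frac{\delta_0}{\sqrt\kappa}+\sqrt{\frac{\eps_0}\kappa}+\frac{\eps_0}\kappa\Big).
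\]
If $\delta_0<\delta$ or $\eps_0<\eps/3$, the bracket is at least $1/\lambda$. Otherwise it is at least $(\sqrt K\delta+\sqrt{K\eps}+K\eps)/1152$. \done

These examples also show that the order of $L$ in Theorem \ref{growth} is optimal, because a smaller order would improve Theorem \ref{upper}(1). When $\mu=n$, we have $k=1$, and the further columns may all be taken equal to $e_6$. So for unrestricted data, the worst case already occurs in $\mathbb R^6$.

\section{Conclusions and Future Work}

In this work, we have measured the stability of CASS on arbitrary normalized data. One number, $K=\lambda^{-3}\min\{n,\mu^2/\lambda^2\}$, governs the growth of the objective and the whole modulus of continuity. CASS behaves like LSR in its grouping effect and in its Lipschitz dependence on the represented point. Under noise in the dictionary, it lies strictly between SSC and LSR, with exponent $1/2$.

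Several questions remain. First, the dictionary which attains the exponent $1/2$ depends on $\eps$, and we have not determined the exponents that can occur at a fixed dictionary. Second, our numerical constants are large, and data drawn at random from subspaces may be much more stable than the worst case. Lemma \ref{key} depends on the instance and may be useful there. Third, it is open to us whether the growth bound leads to a linear rate, uniform over the data, for the alternating direction method used in \cite{CASS}.

\end{document}
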